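# On choosing the splitting ratio of the split likelihood ratio test after seeing the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split likelihood ratio test of universal inference depends on a splitting ratio, which is usually tuned before the data are seen. No rule for the ratio rejects more often than the one that tries every split point and keeps the largest statistic. We study this rule to determine how far tuning can go. If the full model is regular and the ratio stays in a compact subinterval of $(0,1)$, its asymptotic type I error at nominal level $\alpha$ is below $2\alpha$, for every dimension and every null hypothesis. In the Gaussian location model this bound holds in finite samples and over all split points. We then analyze power in the Gaussian limit experiment. For smooth hypotheses in models of dimension at most two, maximizing over all ratios recovers the classical likelihood ratio statistic. In contrast, for smooth hypotheses of dimension $k\to\infty$ in a model of dimension $d$, and at a fixed level, no data-dependent ratio improves to first order on the detection boundary $(\sqrt d+\sqrt k)^2$ of the best fixed ratio. An example shows that without regularity of the full model, the critical value must grow like $2\log n$ in the sample size $n$.

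## 1. Introduction

The *split likelihood ratio test* (SLRT) of Wasserman, Ramdas and Balakrishnan (2020) fits the full model on one part of a sample and compares the fit with the null hypothesis on the other part. With the critical value $-2\log\alpha$, it has level $\alpha$ for every model and sample size. It can, however, lose much power, and the loss depends on the ratio in which the sample is divided.

Dunn et al. (2023) found the ratio that minimizes the expected squared radius of the confidence set for a Gaussian mean. Tse and Davison (2022) examined the roles of the level and of nuisance parameters. Strieder and Drton (2022) derived the limit distribution under local alternatives, the *noncentral split chi-square distribution*, and used it to select the ratio from the dimensions of the hypotheses. In all of this work the ratio is fixed in advance, and the test remains conservative. Indeed, Takatsu (2025) showed that in correctly specified regular models its asymptotic type I error is at most $1-\Phi(\sqrt{-2\log\alpha})$, about $0.007$ for $\alpha=0.05$. Pull and Ramdas (2026) gain power on a given split by changing the statistic. In multiple testing, Guo, Lin and Liu (2026) and Gui et al. (2026) choose the ratio by optimal stopping.

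This paper asks what can be achieved when the ratio may depend on all of the data in any way. The best such choice maximizes the statistic over all split points. To our knowledge, neither its size nor its power has been studied.

Our main result is a dimension-free maximal inequality (Section 3). For a regular full model and ratios bounded away from $0$ and $1$, maximization raises the asymptotic error bound from $\alpha$ to less than $2\alpha$, however singular the null hypothesis is. With three or more smooth nuisance parameters and $\alpha\le0.08$, the bound $\alpha$ itself survives. Section 4 determines the gain in power in the limit experiment. The gain is substantial in models of dimension at most two and for simple hypotheses in high dimension. For smooth hypotheses of growing dimension, we prove a lower bound showing that a well-chosen fixed ratio cannot be improved to first order. Section 5 shows that regularity of the full model cannot be dropped, and Section 6 concludes.

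**Notation.** We write $\Phi$ for the standard normal distribution function, $\varphi_v$ for the density of $\mathcal N_d(0,v\,\mathrm{Id})$, and $\|x-H\|$ for the distance from a point $x$ to a set $H$. If $d=p+k$, then $x'$ and $x''$ are the first $p$ and last $k$ coordinates of $x\in\mathbb R^d$. A ratio $m\in(0,1)$ and its odds $s>0$ are always linked by $s=m/(1-m)$.

## 2. Background on the split likelihood ratio test

Let $X_1,\dots,X_n$ be i.i.d. from a member of a model $\{P_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^d$, with densities $p_\theta$. We test $\theta\in\Theta_0$. The order of the observations is fixed, or is drawn independently of their values.

For a ratio $m$, let $D_0$ consist of the first $\lfloor mn\rfloor$ observations and $D_1$ of the others. Let $\ell_{0}$ be the log-likelihood of $D_0$, and let $\hat\theta_1$ be the maximum likelihood estimator (MLE) over $\Theta$ computed from $D_1$. The split likelihood ratio statistic is
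$$\Lambda_n(m)=2\Big(\ell_0(\hat\theta_1)-\sup_{\theta\in\Theta_0}\ell_0(\theta)\Big).$$
For fixed $m$, Markov's inequality gives $P_\theta(\Lambda_n(m)>c)\le e^{-c/2}$ for all $\theta\in\Theta_0$.

The *maximized SLRT* uses one of the statistics
$$\Lambda_n^*=\max_{1\le j<n}\Lambda_n(j/n),\qquad \Lambda^*_{n,\varepsilon}=\sup_{\varepsilon\le m\le1-\varepsilon}\Lambda_n(m).$$
They dominate $\Lambda_n(\hat m)$ for every data-dependent ratio $\hat m$ in the respective range. An upper bound on their size or power therefore applies to every method of choosing the ratio. The union bound justifies the critical value $2\log(n/\alpha)$ for $\Lambda_n^*$, but this value diverges with $n$.

## 3. Asymptotic theory for the maximized SLRT

Fix $\theta_0\in\Theta_0$ in the interior of $\Theta$. We adopt the assumptions of Strieder and Drton (2022), with consistency strengthened to almost sure consistency.

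- **(A1)** The model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell_{\theta_0}$ and nonsingular Fisher information. Near $\theta_0$, the map $\theta\mapsto\log p_\theta(x)$ is Lipschitz with a constant that is square integrable under $P_{\theta_0}$.
- **(A2)** The MLEs over $\Theta$ and over $\Theta_0$ are symmetric functions of the observations and are strongly consistent under $P_{\theta_0}$.
- **(A3)** The sets $H_n=\sqrt n(\Theta_0-\theta_0)$ converge to a set $H$ in the sense of van der Vaart (1998, Chapter 7).

After a linear change of parameters, we take the Fisher information to be $\mathrm{Id}$. By the *Gaussian location model* we mean $P_\theta=\mathcal N_d(\theta,\mathrm{Id})$ with $\Theta=\mathbb R^d$.

### 3.1. Asymptotic distribution

We first extend Theorem 3.1 of Strieder and Drton (2022) from one ratio to a range of ratios.

**Theorem 3.1** (Limit of the split likelihood ratio process). *Assume (A1)–(A3) and fix $\varepsilon\in(0,1/2)$. Under $P_{\theta_0+h/\sqrt n}$, the process $\Lambda_n$ converges weakly in $\ell^\infty[\varepsilon,1-\varepsilon]$ to*
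$$\Lambda_\infty(m)=m\,\|S-B_s/s-H\|^2-\|B_s\|^2/m, \tag{1}$$
*where $S\sim\mathcal N_d(h,\mathrm{Id})$ and $B$ is an independent standard Brownian motion in $\mathbb R^d$. In the Gaussian location model, for any $n$ and $\Theta_0$, the vector $(\Lambda_n(j/n))_{1\le j<n}$ has exactly the law of $(\Lambda_\infty(j/n))_{1\le j<n}$ with $H=H_n$.*

*Proof.* We work under $P_{\theta_0}$ first. Let $f_\theta=\log(p_\theta/p_{\theta_0})$ and $\bar f_\theta=f_\theta-\mathbb Ef_\theta$. By the proofs of Theorems 5.23 and 5.39 and Corollary 5.53 in van der Vaart (1998), assumption (A1) implies, for small $r$ and each fixed $K$,
$$\mathbb Ef_\theta=-\big(\tfrac12+o(1)\big)\|\theta-\theta_0\|^2\quad(\theta\to\theta_0),\qquad \mathbb E\sup_{\|\theta-\theta_0\|\le r}\Big|\sum_{i\le n}\bar f_\theta(X_i)\Big|\le Cr\sqrt n,$$
$$\sup_{\|g\|\le K}\Big|\sum_{i\le n}\big(\bar f_{\theta_0+g/\sqrt n}-g^T\dot\ell_{\theta_0}/\sqrt n\big)(X_i)\Big|=o_P(1).$$
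Partial sums $T_j$ of i.i.d. elements of a separable Banach space satisfy $P(\max_{j\le n}\|T_j\|>x)\le9P(\|T_n\|>x/30)$ (Montgomery-Smith, 1993). Tail bounds for the two suprema thus extend to all initial and final segments of the sample.

By (A2), both MLEs are consistent uniformly in $m\in[\varepsilon,1-\varepsilon]$; for $D_1$, reverse the order of the sample. At either MLE, the sum of $f_\theta$ over its segment is nonnegative. If that MLE is near $\theta_0$, at a distance between $2^{l-1}/\sqrt n$ and $2^l/\sqrt n$, then the centered sum is at least a constant multiple of $4^l$. The probability that this happens for some $m$ is $O(2^{-l})$. Summing over large $l$ shows that both MLEs are $\sqrt n$-consistent uniformly in $m$.

Put $V_n(m)=n^{-1/2}\sum_{i\le mn}\dot\ell_{\theta_0}(X_i)$. Uniformly in $m$ and in bounded $g$,
$$\ell_0(\theta_0+g/\sqrt n)-\ell_0(\theta_0)=g^TV_n(m)-\tfrac m2\|g\|^2+o_P(1).$$
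The same expansion holds on $D_1$ with $V_n(1)-V_n(m)$ and $1-m$. Maximizing the two quadratics gives, uniformly in $m$,
$$\Lambda_n(m)=m\Big\|\frac{V_n(m)}m-H_n\Big\|^2-m\Big\|\frac{V_n(m)}m-\frac{V_n(1)-V_n(m)}{1-m}\Big\|^2+o_P(1). \tag{2}$$
The functions $\|\cdot-H_n\|$ are 1-Lipschitz and converge pointwise to $\|\cdot-H\|$, hence locally uniformly.

By contiguity, (2) also holds under the local alternative. There, Donsker's theorem and Le Cam's third lemma show that $V_n$ converges to a Brownian motion $V$ with drift $h$. Set $S=V(1)$ and $B_s=(mS-V(m))/(1-m)$. This is the usual transformation of a Brownian bridge into a Brownian motion, and $B$ is independent of $S$. Since $V(m)/m=S-B_s/s$ and $(S-V(m))/(1-m)=S+B_s$, we obtain (1).

In the Gaussian location model, (2) has no remainder at $m=j/n$, and $V_n$ has the law of $V$ on this grid. ∎

For a smooth hypothesis of dimension $k$, we may rotate so that $H=\{0\}^p\times\mathbb R^k$, where $p=d-k\ge1$. Put $\delta=\|h'\|^2$ and $R=\|S'\|^2$. Then $R\sim\chi^2_p(\delta)$ is the limit of the classical likelihood ratio statistic. Expanding (1) gives $\Lambda_\infty(m)=Z_s:=Q_s(B_s)$, where
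$$\begin{aligned}Q_s(b)&=mR-2(1-m)\langle S',b'\rangle-(2-m)\|b'\|^2-\|b''\|^2/m\\&=\frac R{2-m}-(2-m)\Big\|b'+\frac{S'}{2+s}\Big\|^2-\frac{\|b''\|^2}m .\end{aligned}\tag{3}$$
By (2), each $Z_s$ has the noncentral split chi-square distribution,
$$Z_s\overset{\mathcal D}=\|X'+\sqrt m\,h'\|^2-\|X-\sqrt s\,Y\|^2,\qquad X,Y\sim\mathcal N_d(0,\mathrm{Id})\text{ independent}. \tag{4}$$

**Definition 3.2** (Maximized split chi-square variable). We write $M_{p,k}(\delta)=\sup_{s>0}Z_s$.

In the Gaussian location model with a linear hypothesis, $\Lambda_n^*$ is stochastically smaller than $M_{p,k}(\delta)$ and converges to it in distribution, by path continuity. For a smooth hypothesis under (A1)–(A3), a diagonal argument gives the same limit for $\Lambda^*_{n,\varepsilon_n}$ if $\varepsilon_n\to0$ slowly enough.

Our analysis rests on a monotonicity property. The derivative of (3) with respect to $m$ is $\|S'+b'\|^2+\|b''\|^2/m^2\ge0$. Hence
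$$Q_s(b)\ \text{ increases to }\ R-\|b\|^2\quad\text{as } s\uparrow\infty. \tag{5}$$
Given $S$, the maximized test therefore rejects when a Brownian motion enters a growing family of ellipsoids.

### 3.2. A maximal inequality

We need the equilibrium measure of an ellipsoid. The formula is classical (see Kellogg, 1929, for $d=3$), and we include a short derivation to fix the constant.

**Lemma 3.3** (Hitting an ellipsoid). *Let $d\ge3$ and $\rho(y)=\sum_i\lambda_iy_i^2$, where the $\lambda_i>0$ have average $\bar\lambda$. For $r>0$, let $\sigma_r$ be surface measure on $\{\rho=r\}$ divided by $\|\nabla\rho\|$. There is a constant $0<w\le(d-2)\bar\lambda$, depending continuously on the $\lambda_i$ alone, such that*
$$P\big(\rho(y+B_v)\le r\text{ for some }v\ge0\big)=w\int_0^\infty\!\!\int\varphi_v(x-y)\,\sigma_r(dx)\,dv\qquad\text{if }\rho(y)\ne r.$$

*Proof.* Call the double integral $U(y,r)$. Put $D(z)=\prod_i(1+\lambda_iz)^{-1/2}$ and $\rho_z(y)=\sum_i\lambda_iy_i^2/(1+\lambda_iz)$. By the coarea formula and the substitution $z=2tv$,
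$$\int_0^\infty e^{-tr}U(y,r)\,dr=\int_0^\infty\mathbb Ee^{-t\rho(y+B_v)}dv=\frac1{2t}\int_0^\infty D(z)e^{-t\rho_z(y)}dz .$$
Uniqueness of Laplace transforms and continuity in $r$ yield
$$U(y,r)=\tfrac12\int_0^\infty D(z)\,1\{\rho_z(y)\le r\}\,dz\qquad(r\neq\rho(y)).$$
Let $w=2/\int_0^\infty D$. Multiplied by $w$, the right side is continuous in $y$, equals one on the ellipsoid and vanishes at infinity. Outside the ellipsoid it is a Newtonian potential, hence harmonic. It is therefore the hitting probability. Finally, the arithmetic-geometric mean inequality gives $D(z)\ge(1+\bar\lambda z)^{-d/2}$, so $w\le(d-2)\bar\lambda$. ∎

**Theorem 3.4** (Maximal inequality). *Let $p\ge1$, $k\ge0$ and $c>0$. Then*
$$P\big(M_{p,k}(0)\ge c\big)\le\Big(1+\frac{(p-2)_+}{(p-2)_++c}\Big)e^{-c/2}<2e^{-c/2}. \tag{6}$$
*If $k\ge3$ and $c\ge5$, then $P(M_{p,k}(0)\ge c)\le e^{-c/2}$.*

*Proof.* Write $M=M_{p,k}(0)$. If $p\le2$, then (5) gives $P(M\ge c)\le P(\chi_2^2\ge c)=e^{-c/2}$. So let $p\ge3$. By (3), deleting coordinates of $B''$ can only increase $M$. It thus suffices to treat $k=0$ for the first claim and $k=3$ for the second. The asserted bounds are continuous in $c$, so it is enough to bound $P(M>c)$ for almost every $c$.

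*Step 1: reduction to the marginal densities.* Let $f_s$ be the density of $Z_s$. We show that, for almost every $c$,
$$P(M>c)\le\frac{d-2}d\int_0^\infty\Big(p(2-m)+\frac km\Big)f_s(c)\,ds. \tag{7}$$
Condition on $S$. Let $\psi_s(b)$ be the probability that Brownian motion started at $b$ ever hits the fixed ellipsoid $K_s=\{Q_s\ge c\}$. By (3) and Lemma 3.3, for $b\notin\partial K_s$,
$$\psi_s(b)=\int_0^\infty\!\!\int\varphi_v(x-b)\,\mu_s(dx)\,dv .$$
Here $\mu_s$ is surface measure on $\partial K_s$ multiplied by $w(s)/\|\nabla Q_s\|$, and $w(s)\le\frac{d-2}d(p(2-m)+k/m)$. If $K_s$ has empty interior, we set $\psi_s=0$ and $\mu_s=0$. By (5), $\psi_s(b)$ is nondecreasing in $s$.

Take a grid $0<s_0<\dots<s_{J+1}$. Let $\tau$ be the first index $i$ with $Z_{s_i}>c$, and put $\Delta_i=\psi_{s_i}(B_{s_i})-\psi_{s_i}(B_{s_{i+1}})$. On $\{\tau\le J\}$ we have $\psi_{s_\tau}(B_{s_\tau})=1$. Telescoping and monotonicity give
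$$1\{\tau\le J\}\le\sum_{i=0}^J1\{\tau\le i\}\Delta_i+\psi_{s_J}(B_{s_{J+1}}).$$
By the Markov property, almost surely,
$$\mathbb E[\Delta_i\mid S,(B_v)_{v\le s_i}]=\int_0^{s_{i+1}-s_i}\!\!\int\varphi_v(x-B_{s_i})\,\mu_{s_i}(dx)\,dv\ge0 .$$
We may therefore drop the indicators when taking expectations:
$$P(\tau\le J\mid S)\le\sum_{i=0}^J\int_{s_i}^{s_{i+1}}\!\!\int\varphi_v\,d\mu_{s_i}\,dv+\mathbb E[\psi_{s_J}(B_{s_{J+1}})\mid S].$$
The measure $\mu_s$ is an affine image of a uniform measure on the unit sphere. The affine map and the total mass are continuous in $s$, and the mass tends to zero when $K_s$ shrinks to a point, because $d\ge3$. As the mesh tends to zero with fixed endpoints, the sum thus converges to $\int\!\!\int\varphi_s\,d\mu_s\,ds$ over the grid's range. By path continuity, any exceedance of $c$ in this range is eventually seen on the grid.

All $K_s$ lie in the ball of radius $\sqrt R$ by (5), so the last term vanishes as the right endpoint tends to infinity. Letting also the left endpoint tend to zero,
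$$P(M>c\mid S)\le\int_0^\infty\!\!\int\varphi_s\,d\mu_s\,ds .$$
By the coarea formula, the inner integral is $w(s)$ times a conditional density of $Z_s$ at $c$. Averaging over $S$ proves (7).

*Step 2: two integrals.* By (4),
$$Z_s\overset{\mathcal D}=2\sqrt{sG}\,N-sG-(1+s)F$$
with independent $N\sim\mathcal N(0,1)$, $G\sim\chi^2_p$ and $F\sim\chi_k^2$. For $a,\mu>0$, the density $q_s$ of $\mathcal N(-\mu s,\sigma^2s)$ satisfies the inverse Gaussian identities
$$\int_0^\infty q_s(a)\,ds=\frac{e^{-2a\mu/\sigma^2}}\mu,\qquad\int_0^\infty q_s(a)\,\frac{ds}s=\frac{e^{-2a\mu/\sigma^2}}a .$$
Apply them given $(G,F)$, with $a=c+F$, $\mu=G+F$ and $\sigma^2=4G$. With $L=\exp\{-\frac12(c+F)(1+F/G)\}$, this gives
$$\int_0^\infty f_s(c)\,ds=\mathbb E\frac L{G+F},\qquad\int_0^\infty f_s(c)\,\frac{ds}s=\mathbb E\frac L{c+F}. \tag{8}$$

*Step 3: the case $k=0$.* Now $F=0$ and $L=e^{-c/2}$, while $\mathbb E[1/G]=1/(p-2)$. By (8), $\pi(ds)=(p-2)e^{c/2}f_s(c)\,ds$ is a probability measure with $\int s^{-1}\pi(ds)=(p-2)/c$. The function $2-m=1+s^{-1}/(1+s^{-1})$ is concave in $s^{-1}$. Hence (7) and Jensen's inequality give
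$$e^{c/2}P(M>c)\le\int(2-m)\,d\pi\le1+\frac{p-2}{p-2+c}.$$

*Step 4: the case $k=3$.* We have $L\le e^{-c/2}e^{-F/2}$ and $\mathbb Ee^{-F/2}=2^{-3/2}$. Since $(1+z)^2\ge1+2z$,
$$\mathbb E\frac{e^{-F/2}}{G+F}=\int_0^\infty(1+2z)^{-p/2}(2+2z)^{-3/2}dz\le2^{-3/2}\frac2{2p-1}.$$
Moreover, $p(2-m)+3/m\le2p+3+3/s$. For $p\ge3$ and $c\ge5$, formulas (7) and (8) now yield
$$2^{3/2}e^{c/2}P(M>c)\le2+\frac{12}{(p+3)(2p-1)}+\frac{3(p+1)}{(p+3)c}\le2+\frac{3(p+5)}{5(p+3)}\le2.8<2^{3/2}.\qquad∎$$

Shrinking the null hypothesis can only increase $\Lambda_n$. Theorems 3.1 and 3.4 thus have the following consequence.

**Corollary 3.5** (Type I error for any data-dependent ratio). *Let $c=-2\log\alpha$. Suppose that (A1)–(A3) hold for some subset of $\Theta_0$ that contains $\theta_0$ and whose limit set is a linear space of dimension $k<d$. Then, for every $\varepsilon\in(0,1/2)$ and with $p=d-k$,*
$$\limsup_{n\to\infty}P_{\theta_0}(\Lambda^*_{n,\varepsilon}>c)\le\Big(1+\frac{(p-2)_+}{(p-2)_++c}\Big)\alpha<2\alpha .$$
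*If $k\ge3$ and $\alpha\le0.08$, the limit superior is at most $\alpha$. In the Gaussian location model both bounds hold for $\Lambda_n^*$ and every $n$, where $k<d$ is the dimension of any affine subspace of $\Theta_0$ through $\theta_0$.*

The subset $\{\theta_0\}$ is always available, so the bound $2\alpha$ needs no assumption on the null hypothesis. For level $0.05$, it suffices in every dimension to raise the critical value from $5.99$ to $7.38$.

Often no correction is needed. Strieder and Drton (2022) test a one-factor model for twelve variables against the saturated Gaussian model. Through every null point, varying the twelve error variances over a small closed ball gives a subset with $k=12$. At $\alpha=0.05$, the ratio may therefore be chosen from $[\varepsilon,1-\varepsilon]$ after seeing the data without losing asymptotic validity, even at singular points.

### 3.3. Sharpness

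For simple hypotheses, the bound (6) is asymptotically exact at small levels. The proof uses the standard hitting formula for a ball, as in Dvoretzky and Erdős (1951): for $d\ge3$,
$$P\Big(\inf_{s\ge T}\|b+B_s\|\le r\Big)=\mathbb E\min\{1,\,r/\|b+B_T\|\}^{d-2}. \tag{9}$$

**Theorem 3.6** (Exact tail). *For every fixed $d\ge3$, we have $e^{c/2}P(M_{d,0}(0)>c)\to1$ as $c\to\infty$.*

*Proof.* The upper bound follows from (6). For the lower bound, put $\nu=(d-2)/2$ and $C=\mathbb E\|B_1\|^{-2\nu}=2^{-\nu}/\Gamma(\nu+1)$. By Anderson's inequality, (9) is at most $Cr^{2\nu}T^{-\nu}$ for every $b$. For $b=0$, it is asymptotic to this value as $T\to\infty$.

Condition on $R=c+y$ with $y>0$ fixed. By (3), for $0<u<y$ and $s=c/u$, the set $\{Q_s>c\}$ is a ball whose center tends to zero and whose squared radius tends to $y-u$. Choose finitely many disjoint intervals $[t_j,u_j]\subset(0,y)$ and radii with $r_j^2<y-u_j$. Let $A_j$ be the event that $\|B_s\|\le r_j$ for some $s\in[c/u_j,c/t_j]$. By (5), each $A_j$ implies $M_{d,0}(0)>c$ once $c$ is large.

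Subtracting (9) at the two endpoints gives
$$P(A_j)\ge(C+o(1))\,c^{-\nu}r_j^{2\nu}(u_j^\nu-t_j^\nu).$$
The time intervals are separated by gaps of order $c$, so the Markov property gives $P(A_i\cap A_j)=O(c^{-2\nu})$ for $i\ne j$. Applying Bonferroni's inequality and then refining the intervals,
$$\liminf_{c\to\infty}c^\nu P\big(M_{d,0}(0)>c\mid R=c+y\big)\ge C\int_0^y(y-u)^\nu\,d(u^\nu)=C\,\frac{\Gamma(\nu+1)^2}{\Gamma(2\nu+1)}\,y^{2\nu}.$$
The density of $R$ at $c+y$ is at least $\frac C2c^\nu e^{-(c+y)/2}$. By Fatou's lemma,
$$\liminf_{c\to\infty}e^{c/2}P(M_{d,0}(0)>c)\ge\frac{2^{-2\nu-1}}{\Gamma(2\nu+1)}\int_0^\infty y^{2\nu}e^{-y/2}dy=1.\qquad∎$$

## 4. Power of the best splitting ratio

We now ask how much power the maximization gains. All statements in this section concern the limit experiment (3) for smooth hypotheses.

### 4.1. Low dimensions

**Theorem 4.1** (Recovery of the classical statistic). *If $d\le2$, then $M_{p,k}(\delta)=R$ almost surely. If $d\ge3$, then $M_{p,k}(\delta)<R$ almost surely.*

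*Proof.* By (5), $Z_s\le R-\|B_s\|^2$, and the convergence in (5) is locally uniform in $b$. For $d\le2$, recurrence gives $\liminf_{s\to\infty}\|B_s\|=0$, so $\sup_sZ_s=R$. For $d\ge3$, we have $\inf_{s\ge1}\|B_s\|>0$, while (3) gives $Z_s\le2R/3$ for $s\le1$. ∎

The universal critical value $-2\log\alpha$ is the upper $\alpha$-quantile of $\chi^2_2$. For a simple hypothesis in dimension two, the limit of the maximized SLRT is therefore *exactly the classical likelihood ratio test of size $\alpha$*, and (6) is an equality. The proof uses ratios close to one, so we expect this limit to be approached slowly.

### 4.2. High dimensions

Strieder and Drton (2022) computed the moments
$$\mathbb EZ_s=m\delta-k-ds,\qquad\operatorname{Var}Z_s=2k+4ds+2ds^2+4m\delta. \tag{10}$$
To cover data-dependent ratios, we need concentration that is uniform in $s$.

**Lemma 4.2** (Uniform concentration). *Let $d\to\infty$ with $\delta\le4d$, and suppose that either $k=0$ or $k\to\infty$. Then $P(\sup_{s\ge7}Z_s>0)\to0$. Moreover, for every fixed $\gamma>0$ and every sequence $x\to\infty$,*
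$$\sup_{\gamma/d\le s\le7}\frac{|Z_s-\mathbb EZ_s|}{x+k+ds}\overset P\longrightarrow0 .$$

*Proof.* The variable $R$ has mean $p+\delta\le5d$ and variance $O(d)$, so $R\le6d$ with probability tending to one. Since $\|B_7\|^2/d\to7$ in probability, (9) shows that $\inf_{s\ge7}\|B_s\|^2>6d$ with probability tending to one. The first claim follows from (5).

For the second claim, write
$$Z_s-\mathbb EZ_s=m(R-p-\delta)-2(1-m)\langle S',B_s'\rangle-(2-m)(\|B_s'\|^2-ps)-\tfrac{1+s}s(\|B_s''\|^2-ks).$$
The first term is $o_P(1)\,ds$ uniformly, because $m\le s$. Fix $\eta>0$. Given $S$ with $R\le6d$, the line-crossing formula for Brownian motion gives
$$P\big(2|\langle S',B_s'\rangle|>\eta(x+ds)\text{ for some }s\mid S\big)\le2e^{-\eta^2x/12}\to0 .$$
For a $q$-dimensional Brownian motion $W$, Doob's inequality gives
$$P\Big(\sup_{s\le2u}\big|\|W_s\|^2-qs\big|>t\Big)\le8qu^2/t^2. \tag{11}$$
Cover $[\gamma/d,7]$ by the $O(\log d)$ intervals $[u,2u]$ with $u=2^j\gamma/d$, $j\ge0$. For $B'$, take $t=\eta du$; the bounds (11) sum to $O(d^{-1}\log d)$. For $B''$, which is present only if $k\to\infty$, take $t=\eta u(k+du)$; the bounds sum to at most $8\eta^{-2}\sum_jk/(k+2^j\gamma)^2=O(k^{-1}\log k)$. Outside these events, the last two terms together are at most $10\eta(k+ds)$ in absolute value. ∎

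For a simple hypothesis, the limiting power has a closed form.

**Theorem 4.3** (Simple hypotheses). *Fix $\alpha\in(0,1)$ and $c=-2\log\alpha$. Let $k=0$, $d\to\infty$ and $\delta/d\to\kappa\in[0,1)$. Then*
$$P\big(M_{d,0}(\delta)>c\big)\to\alpha^{\frac{1-\kappa}{1+\kappa}},\qquad\text{whereas}\qquad\sup_{s>0}P(Z_s>c)\to1-\Phi\Big(\sqrt{c\,\tfrac{1-\kappa}{1+\kappa}}\Big).$$

*Proof.* We have $R/d\to1+\kappa$ in probability, and $-\langle S,B_{v/d}\rangle=\sqrt{R/d}\,W_v$ for a standard real Brownian motion $W$. By (11), $\|B_{v/d}\|^2\to v$ locally uniformly in probability. Thus (3) shows that $(Z_{v/d})_{v\ge0}$ converges weakly, uniformly on bounded intervals, to
$$L_v=2\sqrt{1+\kappa}\,W_v-(1-\kappa)v .$$
Large $v$ do not contribute. Indeed, $\mathbb EZ_s\le-(d-\delta)s$, so Lemma 4.2 gives $P(\sup_{s\ge x/d}Z_s>0)\to0$ for every sequence $x\to\infty$.

The two limits are therefore $P(\sup_vL_v>c)$ and $\sup_vP(L_v>c)$. The first equals $\exp\{-\frac c2\frac{1-\kappa}{1+\kappa}\}$. The second is attained at $v=c/(1-\kappa)$ and has the stated value. ∎

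At $\kappa=0$, the size of the maximized test tends to exactly $\alpha$. At $\alpha=0.05$ and $\kappa=0.9$, its power tends to $0.85$, while that of the best fixed ratio tends to $0.29$.

With many nuisance parameters, the situation is different. The next result is a lower bound for all rules that select the ratio, including rules that know the alternative.

**Theorem 4.4** (Detection boundary for composite hypotheses). *Fix $c>0$ and $\eta\in(0,1)$. Let $k\to\infty$, with $p\ge1$ arbitrary, and put*
$$\delta^*=(\sqrt d+\sqrt k)^2,\qquad m^*=\frac{\sqrt k}{\sqrt k+\sqrt d}.$$

1. *If $\delta\le(1-\eta)\delta^*$, then $P(M_{p,k}(\delta)>c)\to0$.*
2. *If $\delta\ge(1+\eta)\delta^*$, then $P(\Lambda_\infty(m^*)>c)\to1$.*

*Proof.* By the Cauchy–Schwarz inequality,
$$\frac{k+ds}m=\frac km+\frac d{1-m}\ge\delta^*,$$
with equality at $m^*$. In the first case, therefore, $\mathbb EZ_s\le-\eta(k+ds)$ for all $s$. Lemma 4.2 with $x=k$ gives $P(\sup_{s\ge\gamma/d}Z_s>0)\to0$ for every $\gamma>0$.

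For smaller $s$, we use $Z_s\le sR+2|\langle S',B_s'\rangle|$. Since $\mathbb ER\le5d$, Doob's $L^2$ inequality and Markov's inequality give
$$P\Big(\sup_{s\le\gamma/d}Z_s>c\Big)\le\frac{5\gamma+4\sqrt{5\gamma}}c .$$
Letting $\gamma\to0$ proves the first claim.

At $m^*$ we have $s=\sqrt{k/d}$ and $m^*\delta^*=k+\sqrt{kd}$. In the second case, (10) thus gives a mean of at least $\frac\eta{1+\eta}m^*\delta$ and a variance of at most $8m^*\delta$. As $m^*\delta\ge k\to\infty$, Chebyshev's inequality completes the proof. ∎

**Remark 4.5.** In the Gaussian location model with a linear hypothesis, the first claim holds uniformly in $n$, by Theorem 3.1. The second claim is an immediate consequence of the known moments (10). The ratio $m^*$ is a closed-form counterpart of the numerical rule $0.52-\exp(-2.7k/d-1.05)$ of Strieder and Drton (2022). The two give $0.29$ and $0.30$ at $k/d=1/6$, and both give $0.50$ at $k/d=1$. Unlike the numerical rule, $m^*$ tends to zero with $k/d$.

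## 5. Irregular full models

Corollary 3.5 allows any null hypothesis but requires a regular full model. Without this requirement, the statistics at different split points can be nearly independent, and the union bound of Section 2 gives the correct critical value to first order.

**Theorem 5.1** (No universal maximal inequality). *Fix $0<a<b<1$ and let $c_n=2\log n-4\log\log n$. There are $d_n$ and $\mu_n>0$ such that the following holds. In the model $\mathcal N_{d_n}(\theta,\mathrm{Id})$ with $\Theta=\{0,\mu_ne_1,\dots,\mu_ne_{d_n}\}$, where the $e_l$ are the standard basis vectors, and with $\Theta_0=\{0\}$,*
$$P_0\Big(\sup_{a\le m\le b}\Lambda_n(m)>c_n\Big)\to1 .$$

*Proof.* First fix $n$ and $\mu$, and let $d\to\infty$. Write $X_{il}$ for the $l$th coordinate of $X_i$. For $1\le j<n$, let $I_j$ be the index $l$ that maximizes $\sum_{i>j}X_{il}$. This maximum is $(1+o_P(1))\sqrt{2(n-j)\log d}$. With probability tending to one, the MLE at ratio $j/n$ is thus $\mu e_{I_j}$, and
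$$\Lambda_n(j/n)=2\mu\xi_j-j\mu^2,\qquad\xi_j=\sum_{i\le j}X_{i,I_j}.$$
For $j<j'$, the sum $\sum_{i>j}X_{i,I_{j'}}$ is only $(1+o_P(1))\sqrt{2(n-j')\log d}$. Hence $P(I_j=I_{j'})\to0$.

Fix $t\in\mathbb R^{n-1}$. Given $X_{i+1},\dots,X_n$, the sum $\sum_{j\ge i}t_jX_{i,I_j}$ is centered normal with variance $\sigma_i^2=\sum_{j,j'\ge i}t_jt_{j'}1\{I_j=I_{j'}\}$. Integrating out $X_1,X_2,\dots$ in turn gives
$$\mathbb E\exp\Big(\mathrm i\sum_jt_j\xi_j+\frac12\sum_i\sigma_i^2\Big)=1 .$$
The variable $\sum_i\sigma_i^2$ is bounded and converges in probability to $\sum_jjt_j^2$. Consequently, the $\Lambda_n(j/n)$ converge jointly to *independent* variables with laws $\mathcal N(-A_j,4A_j)$, where $A_j=j\mu^2$.

Now put $c=c_n$ and $\mu_n^2=c/(an)$. For large $n$, at least $an/\sqrt c-1$ indices satisfy both $j/n\in[a,b]$ and $c\le A_j\le c+\sqrt c$. For these indices $(c+A_j)^2/(4A_j)\le c+1/4$, so each limit variable exceeds $c$ with probability at least $1-\Phi(\sqrt{c+1/4})$. These probabilities sum to at least a constant multiple of $ne^{-c/2}/c=(\log n)^2/c$, which diverges. By independence, the probability of at least one exceedance tends to one. It remains to choose $d_n$ large enough. ∎

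## 6. Conclusion

In regular full models, the splitting ratio of the SLRT need not be fixed in advance. Choosing it from a compact range after seeing the data costs less than a factor of two in the asymptotic error bound, in any dimension and for any null hypothesis. The maximized statistic also marks the limit of what tuning can achieve. In the limit experiment for smooth hypotheses, it recovers the classical statistic when $d\le2$, but it leaves the detection boundary $(\sqrt d+\sqrt k)^2$ unchanged when $k\to\infty$.

We have not determined whether the factor in (6) can always be replaced by one. We proved this for $p\le2$, and for $k\ge3$ with $\alpha\le0.08$. For simple hypotheses with $d\ge2$, the true factor tends to one both as $\alpha\to0$ and as $d\to\infty$. We conjecture that it never exceeds one.
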